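# Hierarchical Gaussian Kernels: A Short Proof of Strict Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical kernels arise when a fixed function is applied repeatedly to a reproducing kernel. Huang, Lu and Zhang (2023) described the reproducing kernel Hilbert spaces obtained by repeatedly exponentiating a Gaussian kernel, and their main theorem states that each layer strictly enlarges the space. Their argument relies on inequalities and asymptotics for Bell numbers. We give a short, self-contained proof of the whole theorem. Strictness follows from one Gaussian integral and one application of the Cauchy–Schwarz inequality, and the proof exhibits a function gained at each layer. The method also applies to input domains with nonempty interior and to other translation-invariant base kernels.

**Keywords:** hierarchical kernels, Gaussian kernels, reproducing kernel Hilbert spaces, inclusion relations, exponential moments

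## 1. Introduction

A kernel method selects its predictor from the reproducing kernel Hilbert space (RKHS) of a chosen kernel. Deep learning has prompted several ways of building such kernels layer by layer (Cho and Saul, 2009; Steinwart et al., 2016; Bohn et al., 2019). For each construction, one wants to know whether a new layer makes new functions available.

Huang et al. (2023) studied this question for the hierarchical Gaussian kernels

$$
G_0(x,y)=\exp(-\lambda\|x-y\|^2),\qquad G_n(x,y)=\exp(G_{n-1}(x,y)),\qquad x,y\in\mathbb R^d,\ n\in\mathbb N, \tag{1}
$$

where $\lambda>0$. Their main result, Theorem 18, computes the spectral density $g_n$ of the nonconstant part of $G_n$, describes the space $\mathcal H_{G_n}$, and asserts that $\mathcal H_{G_n}\subsetneq\mathcal H_{G_{n+1}}$.

The difficult part is strictness. Their argument for it uses a recursion for the high order Bell numbers, an inequality of Asai et al. (2001), and de Bruijn's asymptotic formula for the Bell numbers. It then estimates a signed series to show that $g_{n+1}/g_n$ is unbounded, and finishes with an inclusion criterion of Zhang and Zhao (2013).

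We prove the same theorem without any of these steps. The values of $g_n$ are hard to estimate, but its exponential moments have a closed form: up to an additive constant, they are towers of exponentials. Each layer makes the tower one level taller, and this separates the spaces.

Section 2 fixes notation, and Section 3 derives the Fourier description of an RKHS that we need. Section 4 proves the theorem and then strengthens it. Section 5 treats other base kernels, and Section 6 concludes.

The tools we use are classical. Section 3 is the standard description of a translation-invariant RKHS (Wendland, 2005, Theorem 10.12), with constants adjoined. The expansion of $G_n$ as a mixture of Gaussians is the one used by Huang et al. (2023). Bounding RKHS functions by the Cauchy–Schwarz inequality and exponential moments is a Paley–Wiener type argument, found for example in van der Vaart and van Zanten (2009, proofs of Lemmas 4.1 and 4.5). Analyticity has been used to exclude constants and polynomials from an RKHS (Steinwart et al., 2006; Sun and Zhou, 2008; Karvonen, 2026).

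Our contribution is to compare consecutive layers through their exponential moments. Mohammadigohari and Sang (2026) report strict growth for a different, cumulative recursion. For the recursion (1), we know of no earlier proof besides the original one.

## 2. Preliminaries

Let $\mathbb N=\{1,2,\dots\}$. For $z,w\in\mathbb C^d$ we write $z\cdot w=\sum_j z_jw_j$, without conjugation. Functions take values in $\mathbb F$, which may be either $\mathbb R$ or $\mathbb C$.

The RKHS $\mathcal H_K$ of a positive semi-definite kernel $K$ is the unique Hilbert space of functions that contains every $K(x,\cdot)$ and in which $f(x)=\langle f,K(x,\cdot)\rangle$ for all $f$ and $x$ (Aronszajn, 1950).

We use the unitary Fourier transform on $L^2(\mathbb R^d)$, given for integrable $f$ by $\hat f(\xi)=(2\pi)^{-d/2}\int f(x)e^{-ix\cdot\xi}\,dx$. All integrals are over $\mathbb R^d$. The Gaussian densities

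$$
\gamma_k(\xi)=(4\pi k\lambda)^{-d/2}\exp\Big(-\frac{\|\xi\|^2}{4k\lambda}\Big),\qquad k\in\mathbb N,
$$

satisfy the familiar identity

$$
\int e^{w\cdot\xi}\gamma_k(\xi)\,d\xi=e^{k\lambda\,w\cdot w},\qquad w\in\mathbb C^d. \tag{2}
$$

Let $e_n$ be the $n$-fold iterate of the exponential function, so that

$$
e_0(z)=z,\qquad e_{n+1}(z)=\exp(e_n(z))=e_n(e^z).
$$

Each $e_n$ is entire, and we write $e_n(z)=\sum_{k\ge0}a_{n,k}z^k$. Since $e_{n+1}=e_n+1+\sum_{j\ge2}e_n^j/j!$, induction on $n$ gives

$$
0\le a_{n,k}\le a_{n+1,k},\qquad a_{n,1}\ge1. \tag{3}
$$

In particular, $e_n$ increases to infinity on $[0,\infty)$.

For $n\in\mathbb N$, the high order Bell numbers $\beta_{n,k}$ are defined by $a_{n,k}=e_n(0)\beta_{n,k}/k!$. In our proof they serve only as notation.

## 3. A General Characterization

The following fact is standard. We include its proof to keep the argument self-contained.

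**Proposition 1** *Let $a>0$, let $u$ be a positive, bounded, even, integrable function on $\mathbb R^d$, and put $K(x,y)=\int e^{-i(x-y)\cdot\xi}u(\xi)\,d\xi$. Then*

$$
\mathcal H_{a+K}=\Big\{c+f:\ c\in\mathbb F,\ f\in C(\mathbb R^d)\cap L^2(\mathbb R^d),\ \int\frac{|\hat f(\xi)|^2}{u(\xi)}\,d\xi<\infty\Big\}. \tag{4}
$$

**Proof** First let $\mathbb F=\mathbb C$. Every element of the Hilbert space $W=L^2(d\xi/u)$ is integrable, by the Cauchy–Schwarz inequality, and square integrable, because $u$ is bounded. The inverse Fourier transform therefore maps $W$ bijectively onto the set of functions $f$ in (4), and the inversion formula holds for them at every point.

No nonzero constant lies in $L^2(\mathbb R^d)$, so the decomposition $c+f$ is unique. Hence the right side of (4) is a Hilbert space under

$$
\langle c_1+f_1,c_2+f_2\rangle=\frac{c_1\overline{c_2}}{a}+\frac1{(2\pi)^d}\int\frac{\hat f_1(\xi)\overline{\hat f_2(\xi)}}{u(\xi)}\,d\xi .
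$$

The function $K(x,\cdot)$ is the inverse Fourier transform of $(2\pi)^{d/2}e^{-ix\cdot\xi}u(\xi)\in W$. Thus $a+K(x,\cdot)$ lies in this space, and

$$
\langle c+f,\,a+K(x,\cdot)\rangle=c+(2\pi)^{-d/2}\int\hat f(\xi)e^{ix\cdot\xi}\,d\xi=c+f(x).
$$

Uniqueness of the RKHS gives (4).

For $\mathbb F=\mathbb R$, note that $K$ is real because $u$ is even, and that $c+f$ is real-valued exactly when $c$ and $f$ are. These elements form a closed real subspace containing every $a+K(x,\cdot)$. The real part of the inner product has the reproducing property on it. ■

Since $u$ is bounded, the integral condition in (4) already forces $\hat f\in L^2(\mathbb R^d)$. Writing $f\in L^2(\mathbb R^d)$ only makes the meaning of $\hat f$ explicit.

## 4. Hierarchical Gaussian Kernels

### 4.1 Strict Expansion

The next statement is Theorem 18 of Huang et al. (2023), with the addition of an explicit separating function.

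**Theorem 2** *Let $d,n\in\mathbb N$ and $\lambda>0$. For all $x,y\in\mathbb R^d$, the kernels (1) satisfy*

$$
G_n(x,y)=e_n(0)\sum_{k=0}^\infty\frac{\beta_{n,k}}{k!}e^{-k\lambda\|x-y\|^2}
=e_n(0)+\int e^{-i(x-y)\cdot\xi}g_n(\xi)\,d\xi, \tag{5}
$$

*where*

$$
g_n(\xi)=\frac{e_n(0)}{(2\sqrt{\lambda\pi})^d}\sum_{k=1}^\infty\frac{\beta_{n,k}}{k!\,k^{d/2}}\exp\Big(-\frac{\|\xi\|^2}{4\lambda k}\Big). \tag{6}
$$

*Their spaces are*

$$
\mathcal H_{G_n}=\Big\{c+f:\ c\in\mathbb F,\ f\in C(\mathbb R^d)\cap L^2(\mathbb R^d),\ \int\frac{|\hat f(\xi)|^2}{g_n(\xi)}\,d\xi<\infty\Big\}, \tag{7}
$$

*and $\mathcal H_{G_n}\subsetneq\mathcal H_{G_{n+1}}$. More precisely, $G_{n+1}(0,\cdot)\in\mathcal H_{G_{n+1}}\setminus\mathcal H_{G_n}$.*

**Proof** Formula (6) reads $g_n=\sum_{k\ge1}a_{n,k}\gamma_k$, so $0<g_n\le(4\pi\lambda)^{-d/2}e_n(1)$. Multiplying (2) by $a_{n,k}$ and summing over $k\ge1$ gives

$$
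\int e^{w\cdot\xi}g_n(\xi)\,d\xi=e_n\big(e^{\lambda\,w\cdot w}\big)-e_n(0),\qquad w\in\mathbb C^d. \tag{8}
$$

The interchange of sum and integral is justified by monotone convergence for real $w$, and then by dominated convergence for complex $w$.

Since $G_n=e_n(G_0)$, the first equality in (5) is the Maclaurin series of $e_n$, and the second is (8) at $w=-i(x-y)$. Taking $w=0$ shows that $g_n$ is integrable, so Proposition 1 gives (7). By (3) we have $g_n\le g_{n+1}$, and hence $\mathcal H_{G_n}\subseteq\mathcal H_{G_{n+1}}$.

It remains to prove strictness. By (5), the function $G_{n+1}(0,\cdot)\in\mathcal H_{G_{n+1}}$ is a constant plus an $L^2$ function with Fourier transform $(2\pi)^{d/2}g_{n+1}$. Suppose that it belongs to $\mathcal H_{G_n}$. Then (7) gives

$$
I:=\int\frac{g_{n+1}(\xi)^2}{g_n(\xi)}\,d\xi<\infty .
$$

Let $s>1$ be so large that $s^4\le e^s$, and choose $w\in\mathbb R^d$ with $e^{\lambda\|w\|^2}=s$. By (8) and the Cauchy–Schwarz inequality,

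$$
\begin{aligned}
\big(e_{n+1}(s)-e_{n+1}(0)\big)^2
&=\Big(\int e^{w\cdot\xi}g_{n+1}(\xi)\,d\xi\Big)^2
\le I\int e^{2w\cdot\xi}g_n(\xi)\,d\xi\\
&\le I\,e_n(s^4)\le I\,e_n(e^s)=I\,e_{n+1}(s).
\end{aligned}
$$

The left side is quadratic in $e_{n+1}(s)$ and the right side is linear. Letting $s\to\infty$ gives a contradiction. ■

This completes the proof of the main theorem, which uses nothing from the remainder of the paper.

We remark that avoiding the Bell number estimates also avoids a gap in the original argument. Inequality (26) in Lemma 17 of Huang et al. (2023) asserts that $\beta_{n+1,k}\ge2^{-k}\beta_{2,k}\beta_{n,k}$ for all $n,k\ge1$. This fails for $n=2$. Expanding $e_2(z)=\sum_j e^{jz}/j!$ gives Dobiński's formula $e\beta_{2,k}=\sum_j j^k/j!$, and so $e\beta_{2,2m}\ge m^{2m}/m!\ge m^m$. The asserted inequality would then imply

$$
\frac{\beta_{3,2m}}{(2m)!}\,4^{2m}\ge e^{-2}\,\frac{(2m)^{2m}}{(2m)!}\ge e^{-2},\qquad m\in\mathbb N,
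$$

so the Maclaurin series of the entire function $e_3$ would diverge at $4$. The problem arises in their display (28), where an inequality for two factors is applied to arbitrarily many factors with the same constant. Their proof of Theorem 18 needs only the weaker estimate (27), which we do not dispute, but its printed derivation passes through (28).

### 4.2 Restriction to a Subset

In applications the inputs usually lie in a bounded domain, and the predictor is a finite kernel expansion plus a bias. Identity (8) shows that every nonconstant predictor of this kind lies outside the space of the preceding layer, even locally.

**Theorem 3** *Let $n\in\mathbb N$ and let $X\subseteq\mathbb R^d$ have nonempty interior. Let $x_1,\dots,x_m\in\mathbb R^d$ be distinct, and let $b,c_1,\dots,c_m\in\mathbb F$ with the $c_j$ not all zero. Then no element of $\mathcal H_{G_n}$ agrees on $X$ with*

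$$
F=b+\sum_{j=1}^m c_jG_{n+1}(x_j,\cdot).
$$

**Proof** Assume $c_1\neq0$, and let $h=c+f\in\mathcal H_{G_n}$ be as in (7). For $v\in\mathbb R^d$ put $s=e^{\lambda\|v\|^2}$. By (8) and the Cauchy–Schwarz inequality,

$$
\Big(\int|\hat f(\xi)|e^{-v\cdot\xi}\,d\xi\Big)^2\le e_n(s^4)\int\frac{|\hat f(\xi)|^2}{g_n(\xi)}\,d\xi .
$$

This is finite for every $v$, so $h(z)=c+(2\pi)^{-d/2}\int\hat f(\xi)e^{iz\cdot\xi}\,d\xi$ is an entire extension of $h$ to $\mathbb C^d$. Since $e_n(s^4)\le e_{n+1}(s)$ for large $s$, the same bound gives

$$
\frac{h(x_1+iv)}{e_{n+1}(s)}\to0\qquad\text{as }\|v\|\to\infty. \tag{9}
$$

The function $F$ has the entire extension

$$
F(z)=b+\sum_{j=1}^m c_j\,e_{n+1}\big(e^{-\lambda(z-x_j)\cdot(z-x_j)}\big).
$$

At $z=x_1+iv$, the term $j=1$ equals $c_1e_{n+1}(s)$. For $j\ge2$, the argument of $e_{n+1}$ has modulus $se^{-\lambda\|x_1-x_j\|^2}\le\rho s$, with a fixed $\rho\in(0,1)$. By (3), the $j$th term has modulus at most $|c_j|e_{n+1}(\rho s)$, and

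$$
\frac{e_{n+1}(\rho s)}{e_{n+1}(s)}=\exp\big(e_n(\rho s)-e_n(s)\big)\le e^{-(1-\rho)s}\to0 .
$$

Therefore $F(x_1+iv)/e_{n+1}(s)\to c_1\ne0$. By (9), the entire functions $F$ and $h$ are different, so they cannot agree on a nonempty open subset of $\mathbb R^d$. ■

The RKHS of a kernel restricted to $X\times X$ consists of the restrictions to $X$ of the functions in its RKHS (Aronszajn, 1950). The spaces of the kernels (1) therefore expand strictly on every $X$ with nonempty interior.

## 5. Hierarchical Translation-Invariant Kernels

The comparison of exponential moments is not special to the Gaussian kernel or the exponential function. For a finite positive Borel measure $\mu$ on $\mathbb R^d$, write $K_\mu(x,y)=\int e^{-i(x-y)\cdot\xi}\,d\mu(\xi)$. In this section only, we use a known inclusion criterion.

**Lemma 4** (Zhang and Zhao, 2013, Proposition 3.1) *For finite positive Borel measures $\mu,\nu$ on $\mathbb R^d$, the inclusion $\mathcal H_{K_\mu}\subseteq\mathcal H_{K_\nu}$ holds if and only if $\mu\le C\nu$ for some constant $C$.*

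**Theorem 5** *Suppose that $\mu$ is not concentrated at the origin and that $M(w)=\int e^{w\cdot\xi}\,d\mu(\xi)$ is finite for all $w\in\mathbb R^d$. Let $\varphi(z)=\sum_{j\ge0}b_jz^j$ be entire, with all $b_j\ge0$, with $b_1>0$, and with $b_m>0$ for some $m\ge2$. Define $L_0=K_\mu$ and $L_{n+1}=\varphi(L_n)$. Then $\mathcal H_{L_n}\subsetneq\mathcal H_{L_{n+1}}$ for all $n\ge0$.*

**Proof** We have $L_1=K_\nu$ for $\nu=\sum_{j\ge0}b_j\mu^{*j}$, where $\mu^{*j}$ is the $j$th convolution power and $\mu^{*0}=\delta_0$. By Tonelli's theorem,

$$
\int e^{w\cdot\xi}\,d\nu(\xi)=\varphi(M(w))<\infty .
$$

Also $\nu\ge b_1\mu$. Thus $\nu$ inherits the hypotheses on $\mu$, and it suffices to treat $n=0$. Lemma 4 gives $\mathcal H_{L_0}\subseteq\mathcal H_{L_1}$.

If the two spaces were equal, Lemma 4 would give $\nu\le C\mu$. Then $b_mM^m\le\varphi(M)\le CM$, so $M$ would be bounded. But $\mu$ gives positive mass to some open half-space $\{\xi:w\cdot\xi>0\}$, and for this $w$ we have $M(tw)\to\infty$ as $t\to\infty$. ■

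Theorem 5 includes the initial step $\mathcal H_{G_0}\subsetneq\mathcal H_{G_1}$, which is Theorem 13 of Huang et al. (2023). It also covers nonconstant band-limited base kernels, such as the sinc kernel. The moment hypothesis cannot be omitted. The kernel $\exp(-\lambda\|x-y\|)$ has a polynomially decaying spectral density, and under repeated exponentiation its spaces coincide from the first layer on (Huang et al., 2023, Theorem 22).

## 6. Conclusion

The main theorem on hierarchical Gaussian kernels follows from the single identity (8). At imaginary arguments, the identity gives the spectral representation of the kernel and hence its RKHS. At real arguments, it shows that the exponential moments of one layer grow too fast for its kernel sections to belong to the preceding space. The only information needed about the Maclaurin coefficients is the elementary relation (3).
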